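# Damp the Dual: Near-exact minimax constants for learning with convex Lipschitz losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The logarithmic regret bound of Kakade and Shalev-Shwartz charges $L^2/(2\sigma t)$ to round $t$. We ask whether, on i.i.d. losses, a learner can meet this charge at a prescribed round. Each loss is a convex $L$-Lipschitz function plus $\frac\sigma2\|w\|^2$, on a Euclidean space of unrestricted dimension, and the learner sees $n$ losses in full. We prove that the minimax expected excess risk lies between $0.569-o(1)$ and $0.570+o(1)$ times $L^2/(\sigma n)$. The constant $1/2$ is therefore out of reach. Follow-The-Leader has worst-case leading constant exactly $1$, and our upper bound comes from adding a small quadratic penalty to its dual objective. For unregularized losses and predictions in a ball of radius $R$, we place the minimax risk between $0.644$ and $0.646$ times $LR/\sqrt n$ for large $n$.

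## 1 Introduction

Regret bounds for strongly convex losses are a standard source of guarantees for regularized learning. Suppose that the loss at round $t$ is $\frac\sigma2\|w\|^2+g_t(w)$, where $g_t$ is convex and $L$-Lipschitz. Kakade and Shalev-Shwartz [2008] analyze a family of algorithms that differ in how aggressively they increase a dual objective. Gradient descent lies at one end of the family and Follow-The-Leader (FTL) at the other. Let the $g_t$ be i.i.d., and let $F$ be the expected loss. Theorem 2 of that paper then gives

$$\sum_{t=1}^T\big(\mathbb E F(w_t)-\min F\big)\;\le\;\sum_{t=1}^T\frac{L^2}{2\sigma t}.\tag{1}$$

This suggests two questions. First, can some algorithm satisfy Eq. (1) term by term, at least asymptotically? There is reason to hope so. For each fixed distribution, Eq. (1) forces the constant $1/2$ along a subsequence of rounds. Moreover, $1/2$ is the correct constant for linear $g_t$, where the problem is mean estimation. Second, does the most aggressive algorithm make the best prediction? Kakade and Shalev-Shwartz expect aggressiveness to help, but their bound is the same throughout the family.

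The answer to both questions is no. Let $\mathcal E_n^{\rm sc}$ be the minimax expected excess risk after $n$ examples, in the worst case over the dimension. The learner may be randomized, sees the sampled functions in full, and has unlimited computation. We prove

$$\big(0.569-o(1)\big)\frac{L^2}{\sigma n}\;\le\;\mathcal E_n^{\rm sc}\;\le\;0.570\Big(1+\frac2n\Big)\frac{L^2}{\sigma n}.\tag{2}$$

Thus mean estimation is not the hardest problem in this class. We also show that the leading constant of FTL is exactly $1$, so its worst-case risk is about $1.75$ times the optimum. The upper bound in Eq. (2) is attained by subtracting $\frac{0.2}{\sigma n}\sum_i\|\lambda_i\|^2$ from the dual objective before maximizing it.

The same arguments apply to unregularized losses when the prediction and the comparator lie in a ball of radius $R$. The corresponding minimax risk satisfies, for all large $n$,

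$$0.644\,\frac{LR}{\sqrt n}\;\le\;\mathcal E_n^{\rm cv}\;\le\;0.646\,\frac{LR}{\sqrt n}.\tag{3}$$

For comparison, a deterministic method that makes $n$ subgradient queries cannot guarantee less than $LR/\sqrt{n+1}$ in high dimension [Drori and Teboulle, 2016].

The orders of magnitude in Eqs. (2) and (3) are classical [Nemirovski and Yudin, 1983, Agarwal et al., 2012]. The closest upper bounds are the stability and leave-one-out bounds for regularized empirical risk minimization, which is FTL [Bousquet and Elisseeff, 2002, Zhang, 2003, Shalev-Shwartz et al., 2009]. To our knowledge, those arguments and mean estimation located the constant in Eq. (2) only within $[1/2,1]$. Recent work on sharp constants [Zhu et al., 2026, Zoll and Grimmer, 2026] concerns subgradient methods, and does not constrain a learner that sees whole functions. Jiang and Pananjady [2026] study instance-dependent improvements over empirical minimization for smooth problems.

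Our penalty amounts to replacing each loss by its Moreau envelope. This smoothing is familiar from optimization [Shalev-Shwartz and Zhang, 2013] and private learning [Bassily et al., 2019]. That a modified loss can improve a high-dimensional estimator is also known [Bean et al., 2013]. Our contributions are the analysis showing that this smoothing is nearly minimax, and the hard instances that match it.

After the background in Section 2, Section 3 introduces the hard instances and applies them to FTL. Section 4 gives the lower bound for all learners, and Section 5 gives the upper bound. Section 6 treats unregularized losses.

## 2 Mathematical Background

All norms are Euclidean, and $[n]=\{1,\dots,n\}$. Let $P$ be a distribution over convex $L$-Lipschitz functions $g:\mathbb R^d\to\mathbb R$ with $\mathbb E|g(0)|<\infty$. Put

$$G(w)=\mathbb E\,g(w),\qquad F(w)=\tfrac\sigma2\|w\|^2+G(w).$$

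A learner is a measurable, possibly randomized, map from an i.i.d. sample $g_1,\dots,g_n$ to a point $w$. Define

$$\mathcal E_n^{\rm sc}=\sup_d\,\inf_{\rm learner}\,\sup_P\Big(\mathbb EF(w)-\min_{\mathbb R^d}F\Big),\qquad
\mathcal E_n^{\rm cv}=\sup_d\,\inf_{\rm learner}\,\sup_P\Big(\mathbb EG(w)-\min_{\|u\|\le R}G(u)\Big),$$

where in the second definition we require $\|w\|\le R$. FTL outputs the minimizer of $\frac{\sigma n}2\|w\|^2+\sum_i g_i(w)$.

For $\gamma>0$, the Moreau envelope of $g$ is $g^\gamma(w)=\min_b\{g(b)+\|b-w\|^2/(2\gamma)\}$. It is convex and differentiable, and its Fenchel conjugate is $g^*+\frac\gamma2\|\cdot\|^2$. Its gradient $\lambda=\nabla g^\gamma(w)$ satisfies $\lambda\in\partial g(w-\gamma\lambda)$, and hence $\|\lambda\|\le L$ [Bauschke and Combettes, 2017].

A square-integrable vector-valued function $X$ of the sample has a Hoeffding decomposition $X=\sum_{A\subseteq[n]}X_A$ [Hoeffding, 1948, Efron and Stein, 1981]. The component $X_A$ depends only on $(g_i)_{i\in A}$ and has mean zero in each of these arguments. Components with different index sets are orthogonal, and $\operatorname{Var}(X)=\sum_{A\ne\emptyset}\mathbb E\|X_A\|^2$. We will weight components by functions of the form

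$$\varphi(k)=\tau k+\tau'(1-3^{-k}),\qquad \tau,\tau'\ge0.\tag{4}$$

**Lemma 1** *Let $X,Y$ be square-integrable and let $J\subseteq[n]$. Suppose that $\langle X(s)-X(s'),Y(s)-Y(s')\rangle\ge0$ whenever the samples $s,s'$ agree on $J$. Then*

$$\sum_A\varphi(|A\setminus J|)\,\mathbb E\langle X_A,Y_A\rangle\ge0 .$$

**Proof** Obtain $s'$ from $s$ by redrawing the coordinates in a set $I\subseteq[n]\setminus J$. Taking expectations in the hypothesis gives $\sum_{A\cap I\neq\emptyset}\mathbb E\langle X_A,Y_A\rangle\ge0$. Summing over singletons $I$ produces the weight $|A\setminus J|$. Including each index in $I$ independently with probability $2/3$ produces the weight $1-3^{-|A\setminus J|}$. ∎

## 3 Warmup: A Hard Instance for Follow-The-Leader

All our lower bounds for learners that see whole functions use one family of instances. By rescaling, we take $L=\sigma=1$ in the proofs of this section and the next.

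Fix a depth $K$, positive weights $\xi_0=1,\xi_1,\dots,\xi_K$, a number $r>0$, and integers $N>n\ge K$. Define

$$\pi_k=\sqrt{\xi_k\Big/\tbinom nk},\qquad \omega_k=\frac{\pi_k}{\pi_{k-1}},\qquad\text{so that}\qquad \omega_k^2=\frac{k\,\xi_k}{(n-k+1)\,\xi_{k-1}}.\tag{5}$$

The space has an orthonormal basis $\{e_A\}$ indexed by the sets $A\subseteq[N]$ with $|A|\le K$. For $z\in[N]$, let $V_z$ be the span of the vectors

$$\psi_{B,z}=\omega_{|B|+1}\,e_B-e_{B\cup\{z\}},\qquad z\notin B,\quad |B|<K .$$

For fixed $z$ these vectors have disjoint supports. Let $\Pi_z$ be the orthogonal projection onto $V_z$, and let $\theta=re_\emptyset$. An example is the function

$$g_z(w)=\|\Pi_z(w-\theta)\|,\qquad z\text{ uniform on }[N].$$

Each $g_z$ is convex and $1$-Lipschitz, and $G(\theta)=0$.

With probability at least $1-n^2/N$, the sampled indices are distinct and form a set $S$ of size $n$. We always let $N\to\infty$ first. Since the excess risk is nonnegative, we may restrict attention to this event. Put

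$$V_S=\sum_{z\in S}V_z,\qquad h_k=\pi_k\sum_{A\subseteq S,\;|A|=k}e_A,\qquad h=\sum_{k=0}^Kh_k .$$

The $h_k$ are orthogonal, $\|h_k\|^2=\xi_k$, and

$$h\perp V_S.\tag{6}$$

Indeed, let $z\in S$. If $B\subseteq S$, then $\langle h,\psi_{B,z}\rangle=\omega_{|B|+1}\pi_{|B|}-\pi_{|B|+1}=0$. Otherwise $h$ and $\psi_{B,z}$ have disjoint supports.

Thus the sampled functions are constant in the direction $h$. The next lemma measures how strongly a fresh example penalizes errors in the span of the $h_k$.

**Lemma 2** *Let $p_0,\dots,p_{K-1}$ be reals, not all zero, and set*

$$Q=\sum_{k<K}p_k^2\left(\xi_k+\frac{(n-k)\,\xi_k^2}{(k+1)\,\xi_{k+1}}\right),\qquad v=\frac1{\sqrt Q}\sum_{k<K}p_kh_k .\tag{7}$$

*There is a vector $q$ with $\|q\|\le n/N+N^{-1/2}$ such that $G(w)\ge\langle v+q,\theta-w\rangle$ for all $w$.*

**Proof** For $z\notin S$, let

$$v_z=\frac1{\sqrt Q}\sum_{B\subseteq S,\;|B|<K}\frac{p_{|B|}\pi_{|B|}}{\omega_{|B|+1}}\,\psi_{B,z}\in V_z .$$

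By Eq. (5), $\|v_z\|^2=Q^{-1}\sum_{k<K}p_k^2\xi_k(1+\omega_{k+1}^{-2})=1$. Therefore $g_z(w)\ge\langle v_z,\theta-w\rangle$.

Write $v_z=v-v_z'$, where $v_z'$ is supported on the sets $B\cup\{z\}$ with $B\subseteq S$. The vector $v$ and the vectors $v_z'$ have pairwise disjoint supports, and each has norm at most $1$. Average over $z\in[N]$, using $g_z\ge0$ for $z\in S$. This gives the claim with $q=-\frac nNv-\frac1N\sum_{z\notin S}v'_z$. ∎

**Theorem 1** *For every $\epsilon>0$ and all sufficiently large $n$, there are a dimension and a finitely supported $P$ on which FTL has expected excess risk at least $(1-\epsilon)L^2/(\sigma n)$.*

**Proof** Take $\xi_k=\frac1{k(k+1)}$ for $1\le k<K$ and $\xi_K=\frac1K$, so that $\|h\|^2=2$. Set

$$\Lambda_n=\sum_{k=1}^K\frac{1+\omega_k^2}{k^3\xi_k},\qquad r=\frac2{\sqrt{n\Lambda_n}},\qquad \hat w=\theta-\frac r2h=\frac r2\Big(h_0-\sum_{k\ge1}h_k\Big).$$

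We first show that FTL outputs $\hat w$. By Eq. (6), for $z\in S$ the set $\partial g_z(\hat w)$ is the unit ball of $V_z$. For $1\le k\le K$, let

$$\chi_{k,z}=\pi_k\sum_{B\subseteq S\setminus\{z\},\;|B|=k-1}\psi_{B,z}.$$

Counting sets and using Eq. (5), we get

$$\|\chi_{k,z}\|^2=\frac{k\xi_k(1+\omega_k^2)}n,\qquad \sum_{z\in S}\chi_{k,z}=k\xi_k\Big(\frac{h_{k-1}}{\xi_{k-1}}-\frac{h_k}{\xi_k}\Big).$$

Put $\lambda_z=-\frac{nr}2\sum_{k}\chi_{k,z}/(k^2\xi_k)\in V_z$. The summands are orthogonal, so $\|\lambda_z\|^2=nr^2\Lambda_n/4=1$. Moreover,

$$\sum_{z\in S}\lambda_z=-\frac{nr}2\sum_{k=1}^K\frac1k\Big(\frac{h_{k-1}}{\xi_{k-1}}-\frac{h_k}{\xi_k}\Big)=-n\hat w .$$

Hence $\hat w$ is the unique minimizer of the FTL objective.

Now apply Lemma 2 with $p_k=(k+1)\xi_{k+1}/\xi_k$, and let $H=\sum_{k=1}^Kk\xi_k$. We have $\langle v,h\rangle=H/\sqrt Q$ and $\|\hat w\|^2=r^2/2$. Up to terms that vanish as $N\to\infty$,

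$$F(\hat w)-F(\theta)\ge\frac{rH}{2\sqrt Q}-\frac{r^2}4 .$$

As $n\to\infty$, we have $Q/n\to H$ and $\Lambda_n\to\Lambda=\sum_{k=1}^K1/(k^3\xi_k)$. So $n$ times the right-hand side tends to $\sqrt{H/\Lambda}-1/\Lambda$. Both $H$ and $\Lambda$ equal $\ln K+O(1)$, and choosing $K$ large finishes the proof. ∎

Example 1 below shows that Theorem 1 is tight. The gradient end of the family does no better, as Appendix B shows.

## 4 A Lower Bound for All Algorithms

To handle an arbitrary learner, we hide the coordinates by a random rotation. This is a standard device in oracle lower bounds (see, e.g., Woodworth and Srebro [2016]). Here it gives an exact reduction to predictions in $V_S$, even though the learner sees whole functions.

**Lemma 3** *Let $U$ be a uniformly random orthogonal matrix. Give a learner the functions $w\mapsto g_z(U^\top w)$ for the sampled indices $z$, and let $w$ be its output. For every nonnegative convex $\Phi$, conditionally on the indices,*

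$$\mathbb E\,\Phi(U^\top w)\ge\mathbb E\,\Phi(\Pi_SU^\top w),$$

*where $\Pi_S$ is the orthogonal projection onto $V_S$.*

**Proof** Condition also on the learner's randomness. The reflection $J=2\Pi_S-I$ satisfies $\Pi_zJ=\Pi_z$ for $z\in S$. Thus $U$ and $UJ$ give the learner identical functions, and so lead to the same output. They also have the same distribution. Hence $\mathbb E\,\Phi(U^\top w)=\mathbb E\,\Phi(JU^\top w)$. Average the two sides and use convexity. ∎

Consequently, a lower bound on $F(w)-F(\theta)$ for all $w\in V_S$ bounds the expected excess risk of every learner, on some rotation of the instance. It remains to choose the weights.

**Lemma 4** *Let $\eta>0$, $\mu_0=\mu_K=1$, and $\mu_1,\dots,\mu_{K-1}\in(0,1)$. Suppose that*

$$k\,\mu_{k-1}^2\;\ge\;\eta\,\mu_k(2-\mu_k)\qquad\text{for }k=1,\dots,K.\tag{8}$$

*Then $\liminf_n\sigma n\,\mathcal E_n^{\rm sc}/L^2\ge\eta/2$.*

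**Proof** Define $x_1=1$ and $x_{k+1}=\frac{\eta\,x_k(1-\mu_k)}{(k+1)\mu_k}$ for $1\le k<K$. Let $T_k=kx_k\mu_{k-1}^2/\eta$ for $1\le k\le K$, and let $T_{K+1}=0$. Then $T_{k+1}=x_k\mu_k(1-\mu_k)$ for $1\le k\le K$, so Eq. (8) gives $T_k-T_{k+1}\ge x_k\mu_k$. Summing, $\sum_{k=1}^Kx_k\mu_k\le1/\eta$. It follows that

$$\frac2\eta-\sum_{k=1}^Kx_k\mu_k^2\;\ge\;\Gamma:=\frac1\eta+\sum_{k=1}^Kx_k\mu_k(1-\mu_k).$$

Fix a large $M$ and take $\xi_k=Mx_k$ for $k\ge1$. In Lemma 2, take $p_0=M/\eta$ and $p_k=1-\mu_k$ for $1\le k<K$. Finally, set $r=p_0/\sqrt Q$. By Eq. (7),

$$\lim_{n\to\infty}\frac Qn=\frac M{\eta^2}+M\sum_{k=1}^{K-1}\frac{x_k^2(1-\mu_k)^2}{(k+1)x_{k+1}}=\frac{M\Gamma}\eta .$$

For $w\in V_S$, Lemma 2 and Eq. (6) give

$$F(w)\ge\tfrac12\|w\|^2+\langle v+q,\theta\rangle-\big\langle v+q-h/\sqrt Q,\,w\big\rangle\ge\langle v+q,\theta\rangle-\tfrac12\big\|v+q-h/\sqrt Q\big\|^2 .$$

Here $\langle v,\theta\rangle=p_0^2/Q$ and $F(\theta)=p_0^2/(2Q)$. Therefore, up to terms that vanish as $N\to\infty$,

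$$F(w)-F(\theta)\ge\frac{p_0^2-(p_0-1)^2-M\sum_{k=1}^Kx_k\mu_k^2}{2Q}\ge\frac{M\Gamma-1}{2Q}.$$

By Lemma 3, $\liminf_n n\,\mathcal E_n^{\rm sc}\ge\frac\eta2\big(1-\frac1{M\Gamma}\big)$. Let $M\to\infty$. ∎

Depth $K=1$ allows $\eta=1$, which recovers the constant of mean estimation. Depth $K=2$ already exceeds it, with $\mu_1=0.732$ and $\eta=1.07$. Intuitively, the sample touches $\binom nk$ coordinates at level $k$. With several levels, information accumulates faster than linearly in $n$, and a fresh example is correspondingly more surprising.

**Theorem 2** $\ \liminf_{n\to\infty}\sigma n\,\mathcal E_n^{\rm sc}/L^2\ge0.569$.

**Proof** Apply Lemma 4 with $K=10$, $\eta=1.138$, and the sequence below. The last row is $k\mu_{k-1}^2/(\mu_k(2-\mu_k))$, rounded down.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\mu_k$ | .651 | .494 | .402 | .341 | .299 | .272 | .26 | .27 | .34 | 1 |
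| ratio | 1.138 | 1.139 | 1.139 | 1.142 | 1.143 | 1.141 | 1.144 | 1.157 | 1.162 | 1.156 |

∎

## 5 A Damped Primal-Dual Algorithm

Let $W\subseteq\mathbb R^d$ be nonempty, closed and convex, and let $f$ be $\frac12\|\cdot\|^2$ restricted to $W$. Write $\bar\lambda=\frac1n\sum_i\lambda_i$. In the framework of Kakade and Shalev-Shwartz [2008], FTL maximizes

$$\mathcal D(\lambda_1,\dots,\lambda_n)=-\sigma n\,f^*(-\bar\lambda/\sigma)-\sum_ig_i^*(\lambda_i).$$

We maximize $\mathcal D-\frac\gamma2\sum_i\|\lambda_i\|^2$ instead. Figure 1 gives the equivalent primal form.

> INPUT: functions $g_1,\dots,g_n$, regularization $\sigma$, damping $\gamma$
>
> Compute $w=\operatorname{argmin}_{u\in W}\ \frac{\sigma n}2\|u\|^2+\sum_ig_i^\gamma(u)$
>
> Set $\lambda_i=\nabla g_i^\gamma(w)$ and $b_i=w-\gamma\lambda_i$
>
> OUTPUT: $w$

Figure 1: Damped Follow-The-Leader. The vectors $\lambda_i$ and $b_i$ are needed only for the analysis.

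The optimality conditions are

$$\lambda_i\in\partial g_i(b_i),\qquad\langle\sigma w+\bar\lambda,\,u-w\rangle\ge0\quad\text{for all }u\in W.\tag{9}$$

In particular, $w$ is the projection of $-\bar\lambda/\sigma$ onto $W$, so all these vectors are bounded. Permuting the sample leaves $w$ unchanged and permutes the $\lambda_i$.

A standard stability argument summarizes the influence of an example by one number. We keep track of it separately at each level of the Hoeffding decomposition. Define nonnegative numbers $y_k,a_k$ for $k\ge1$, and $m_k$ for $k\ge0$, by

$$y_k^2=\sum_{A\ni1,\,|A|=k}\mathbb E\|w_A\|^2,\qquad a_k^2=\sum_{A\ni1,\,|A|=k}\mathbb E\|(\lambda_1)_A\|^2,\qquad m_k^2=\sum_{A\not\ni1,\,|A|=k}\mathbb E\|(\lambda_1)_A\|^2 .$$

By symmetry, $\sum_{|A|=k}\mathbb E\|w_A\|^2=ny_k^2/k$ for $k\ge1$. Hence

$$\operatorname{Var}(w)=n\sum_{k\ge1}\frac{y_k^2}k,\qquad \mathbb E\|\lambda_1\|^2=\sum_{k\ge1}a_k^2+\sum_{k\ge0}m_k^2 .$$

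**Lemma 5** *Let $\varphi$ be as in Eq. (4), and let $\delta_k=\varphi(k)-\varphi(k-1)$. Then*

$$\sum_{k\ge1}\Big(\sigma n\frac{\varphi(k)}ky_k^2+\gamma\varphi(k-1)a_k^2-\delta_ka_ky_k\Big)+\gamma\sum_{k\ge0}\varphi(k)m_k^2\le0 .$$

**Proof** By the second condition in Eq. (9), the pair $(-\sigma w-\bar\lambda,\,w)$ satisfies the hypothesis of Lemma 1 with $J=\emptyset$. By symmetry we may replace $\bar\lambda$ by $\lambda_1$ in the conclusion, which gives

$$\sum_A\varphi(|A|)\,\mathbb E\langle\sigma w_A+(\lambda_1)_A,\,w_A\rangle\le0 .$$

Since $\partial g_1$ is monotone, the pair $(\lambda_1,b_1)$ satisfies the hypothesis with $J=\{1\}$. Thus

$$\sum_A\varphi(|A\setminus\{1\}|)\,\mathbb E\langle(\lambda_1)_A,\,w_A-\gamma(\lambda_1)_A\rangle\ge0 .$$

Subtract the second inequality from the first. The cross terms with $1\notin A$ cancel. By Cauchy–Schwarz, those with $1\in A$ and $|A|=k$ sum to at least $-\delta_ka_ky_k$. ∎

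**Lemma 6** *For every $u\in W$,*

$$\mathbb EG(w)-G(u)+\sigma\,\mathbb E\langle w,w-u\rangle\le L\sqrt Z-\gamma\,\mathbb E\|\lambda_1\|^2,$$

*where*

$$Z=\Big(1+\frac2n\Big)\sum_{k\ge1}(y_k+\gamma a_k)^2+\gamma^2\sum_{k\ge0}(k+1)m_k^2 .$$

**Proof** Draw a fresh example $g_0$. Let $b_i'$ be the value of $b_i$ when $g_i$ is replaced by $g_0$, and let $b=\frac1n\sum_ib_i'$. By Lipschitz continuity, convexity and exchangeability,

$$\mathbb EG(w)=\mathbb Eg_0(w)\le\mathbb Eg_0(b)+L\,\mathbb E\|b-w\|\le\frac1n\sum_i\mathbb Eg_i(b_i)+L\sqrt{\mathbb E\|b-w\|^2}.$$

By Eq. (9),

$$\frac1n\sum_i\big(g_i(b_i)-g_i(u)\big)\le\frac1n\sum_i\langle\lambda_i,b_i-u\rangle\le-\sigma\langle w,w-u\rangle-\frac\gamma n\sum_i\|\lambda_i\|^2 .$$

It remains to show that $\mathbb E\|b-w\|^2\le Z$. We decompose $b-w$ with respect to $g_0,\dots,g_n$.

First consider an index set $B\cup\{0\}$ with $B\subseteq[n]$ and $|B|=k-1$. Its component is $\frac1n\sum_{i\notin B}(b_i')_{B\cup\{0\}}$, which vanishes if $k=n+1$. For $k\le n$, symmetry shows that each $(b_i')_{B\cup\{0\}}$ in this sum has second moment at most $(y_k+\gamma a_k)^2/\binom{n-1}{k-1}$. These index sets therefore contribute at most

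$$\binom n{k-1}\Big(\frac{n-k+1}n\Big)^2\frac{(y_k+\gamma a_k)^2}{\binom{n-1}{k-1}}=\frac{n-k+1}n\,(y_k+\gamma a_k)^2 .$$

Next consider $A\subseteq[n]$ with $|A|=k$. The component $(b_i')_A$ equals $(b_i)_A$ if $i\notin A$, and is zero otherwise. Hence

$$(b-w)_A=-\frac kn\,w_A-\frac\gamma n\sum_{i\notin A}(\lambda_i)_A .$$

For $k=0$ the contribution is $\gamma^2m_0^2$. For $k\ge1$, the triangle inequality bounds the total contribution of these sets by

$$\Big(\sqrt{k/n}\;y_k+\gamma m_k\Big)^2\le\frac{k+1}n\,y_k^2+(k+1)\gamma^2m_k^2 .$$

Add the two kinds of contributions and use $y_k\le y_k+\gamma a_k$. ∎

The two lemmas reduce the analysis to one quadratic inequality at each level. The following parameters satisfy it, as we verify in Appendix A.

**Lemma 7** *Let $(\rho,\eta,c,\tau,\tau')$ be either*

$$\big(\tfrac12,\;1.14,\;0.4,\;0.473,\;0.099\big)\qquad\text{or}\qquad\big(1,\;\tfrac56,\;0.35,\;0.629,\;0.054\big).$$

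*Then $c(k+1)/(2\eta)\le1+\varphi(k)$ for all $k\ge0$. Moreover, for all $k\ge1$ and all reals $y,a$,*

$$\frac{(y+ca)^2}{2\eta}\le\frac{\rho+\varphi(k)}k\,y^2+c\big(1+\varphi(k-1)\big)a^2-\delta_k\,ay .\tag{10}$$

Take either set of parameters and let $\gamma=c/(\sigma n)$. Apply Eq. (10) with $y=\sigma ny_k$ and $a=a_k$. Multiply the first inequality of Lemma 7 by $cm_k^2$. Sum all these inequalities over $k$ and divide by $\sigma n$. The terms involving $\varphi$ and $\delta_k$ form the left-hand side of Lemma 5, so we may drop them. This leaves

$$\frac{\sigma nZ}{2\eta(1+2/n)}\le\rho\sigma\operatorname{Var}(w)+\gamma\,\mathbb E\|\lambda_1\|^2 .$$

We also have

$$L\sqrt Z\le\frac{\eta(1+2/n)L^2}{2\sigma n}+\frac{\sigma nZ}{2\eta(1+2/n)}.$$

Substituting both into Lemma 6, we obtain for every $u\in W$

$$\mathbb EG(w)-G(u)+\sigma\Big(\mathbb E\langle w,w-u\rangle-\rho\operatorname{Var}(w)\Big)\le\frac\eta2\Big(1+\frac2n\Big)\frac{L^2}{\sigma n}.\tag{11}$$

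**Theorem 3** *For every $n\ge1$, every dimension, every nonempty closed convex $W$, and every $P$, the algorithm of Figure 1 with $\gamma=0.4/(\sigma n)$ satisfies*

$$\mathbb EF(w)-\min_WF\le0.57\Big(1+\frac2n\Big)\frac{L^2}{\sigma n}.$$

**Proof** We have $2\langle w,w-u\rangle=\|w\|^2-\|u\|^2+\|w-u\|^2$ and $\mathbb E\|w-u\|^2\ge\operatorname{Var}(w)$. With the first set of parameters, the left-hand side of Eq. (11) is therefore at least $\mathbb EF(w)-F(u)$. ∎

Theorems 2 and 3 together give Eq. (2).

**Example 1 (Follow-The-Leader)** Let $\gamma=0$. Among the tuples $(\lambda_i)$ that satisfy Eq. (9) with $b_i=w$, choose the one of least norm. This choice respects permutations, so Lemmas 5 and 6 still apply. Lemma 5 with $\varphi(k)=k$ gives

$$\sigma n\sum_ky_k^2\le\sum_ka_ky_k\le L\Big(\sum_ky_k^2\Big)^{1/2}.$$

Lemma 6 then bounds the excess risk by $\sqrt{1+2/n}\;L^2/(\sigma n)$. By Theorem 1, the worst-case leading constant of FTL is exactly $1$.

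## 6 General convex functions

We now drop the regularizer from the risk, and let $W$ be the ball of radius $R$ about the origin. The number $\sigma$ becomes a parameter of the algorithm. The lower bound involves Somos' constant, $s_0=\prod_{j\ge1}j^{2^{-j}}=1.6616\ldots$

**Theorem 4** *The minimax risk of learners that predict in $W$ satisfies*

$$0.644<\frac{\sqrt{s_0}}2\le\liminf_n\frac{\sqrt n\,\mathcal E_n^{\rm cv}}{LR}\le\limsup_n\frac{\sqrt n\,\mathcal E_n^{\rm cv}}{LR}\le\sqrt{\frac5{12}}<0.646 .$$

**Proof** For the upper bound, use Eq. (11) with the second set of parameters. Since

$$\mathbb E\langle w,w-u\rangle-\operatorname{Var}(w)=\langle\mathbb Ew,\mathbb Ew-u\rangle\ge-R^2/4,$$

we get

$$\mathbb EG(w)-G(u)\le\frac{\sigma R^2}4+\frac5{12}\Big(1+\frac2n\Big)\frac{L^2}{\sigma n}.$$

The best choice of $\sigma$ makes the right-hand side $LR\sqrt{\frac5{12}(1+\frac2n)/n}$.

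For the lower bound, rescale so that $L=R=1$. Let $s_k=\prod_{j\ge1}(k+j)^{2^{-j}}$. Then $s_k^2=(k+1)s_{k+1}$, and $s_k\le k+2$ by the inequality of arithmetic and geometric means. In the construction of Section 3, take $r=1$ and $\xi_k=2^{-k}s_k/s_0$. In Lemma 2, take every $p_k=1$. Then $v=(h-h_K)/\sqrt Q$, and

$$\lim_{n\to\infty}\frac Qn=\sum_{k<K}\frac{\xi_k^2}{(k+1)\xi_{k+1}}=\sum_{k<K}\frac{2^{1-k}}{s_0}<\frac4{s_0}.$$

For $w\in V_S$ with $\|w\|\le1$, Lemma 2 and Eq. (6) give

$$G(w)-G(\theta)\ge\frac{1+\langle h_K,w\rangle}{\sqrt Q}-2\|q\|\ge\frac{1-\sqrt{\xi_K}}{\sqrt Q}-2\|q\| .$$

The map $\Pi_SU^\top$ sends the ball into itself, so Lemma 3 transfers this bound to every learner. Let $N$, then $n$, then $K$ tend to infinity, and note that $\xi_K\to0$. ∎

Equivalently, for small $\epsilon$, the number of examples needed for expected excess risk $\epsilon$ lies between $0.415$ and $0.417$ times $L^2R^2/\epsilon^2$.

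## 7 Summary

The regret bound in Eq. (1) cannot be turned into the same bound for each round, by any algorithm. The table compares the leading constants of the worst-case expected excess risk, in units of $L^2/(\sigma n)$.

| Method or bound | Leading constant |
|---|---|
| Charge per round in the regret bound | $0.5$ |
| Every learner (Theorem 2) | at least $0.569$ |
| Damped FTL (Theorem 3) | at most $0.570$ |
| FTL (Theorem 1 and Example 1) | exactly $1$ |
| Span methods with one subgradient per example (Appendix B) | at least $1$ |

Both ends of the primal-dual family lose a factor of at least $1.75$ against the best learner. Damping the dual brings that factor below $1.002$.

We have not determined the constants exactly, nor shown that the limits exist. A gap of less than $0.2\%$ remains between Theorems 2 and 3, and between the constants $\sqrt{s_0}/2$ and $\sqrt{5/12}$ in Theorem 4. Our hard distributions depend on $n$, and their dimension grows with $n$. They do not settle the constants in a fixed dimension, or for a particular loss such as the hinge loss.

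## A Proof of Lemma 7

The first inequality holds because $c/(2\eta)<\tau<1$ and $\varphi(k)\ge\tau k$. For Eq. (10), put

$$\alpha_k=c\big(1+\varphi(k-1)\big)-\frac{c^2}{2\eta},\qquad\beta_k=\frac{\rho+\varphi(k)}k-\frac1{2\eta},\qquad\kappa_k=\frac c\eta+\delta_k .$$

Eq. (10) says that $\alpha_ka^2-\kappa_kay+\beta_ky^2\ge0$. Since $\alpha_k>0$, it suffices to show that $\kappa_k^2\le4\alpha_k\beta_k$.

The table covers $k\le3$. The values of $\kappa_k^2$ are rounded up, and those of $4\alpha_k\beta_k$ are rounded down.

| $k$ | $\kappa_k^2$, first set | $4\alpha_k\beta_k$, first set | $\kappa_k^2$, second set | $4\alpha_k\beta_k$, second set |
|---|---|---|---|---|
| 1 | 0.7919 | 0.7921 | 1.1773 | 1.1778 |
| 2 | 0.7156 | 0.7164 | 1.1258 | 1.1264 |
| 3 | 0.6910 | 0.6924 | 1.1089 | 1.1140 |

Now let $k\ge4$. Since $\delta_k$ is decreasing, $0<\kappa_k\le\kappa_4$.

For the first set, $\varphi(j)\ge0.473j+0.095$ when $j\ge3$. Hence $\alpha_k\ge0.1892k+0.1786$ and $\beta_k\ge0.595/k+0.0344$. By Cauchy–Schwarz,

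$$2\sqrt{\alpha_k\beta_k}\ge2\sqrt{0.1892\cdot0.595}+2\sqrt{0.1786\cdot0.0344}>0.827>\kappa_4 .$$

For the second set, $\varphi(j)\ge0.629j+0.052$ when $j\ge3$. Hence $\alpha_k\ge0.22k+0.074$ and $\beta_k\ge1.052/k+0.029$. In the same way,

$$2\sqrt{\alpha_k\beta_k}\ge2\sqrt{0.22\cdot1.052}+2\sqrt{0.074\cdot0.029}>1.054>\kappa_4 .$$

∎

## B Gradient methods

This appendix supports the last row of the table in Section 7. It is a variant of the classical chain construction [Nemirovski and Yudin, 1983], and we claim no novelty for it.

Consider a method that receives one adversarially chosen subgradient per example. Assume that each query, and the output, lies in the span of the subgradients received so far. This covers gradient descent started at $0$, with any step sizes and any averaging.

Let $\sigma=1$. Fix $\nu_1\in(0,1)$ and set $\nu_{t+1}=\nu_t-\nu_t^2$, so that $t\nu_t\to1$. In $\mathbb R^{n+1}$, put $x_t=\sum_{s<t}\nu_se_s$, so that $\|x_t\|^2=\nu_1-\nu_t$. Let $P$ be the point mass at

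$$g(w)=\max_{t\le n+1}\;-\langle x_t+e_t,w\rangle ,$$

which is $\sqrt{1+\nu_1}$-Lipschitz.

At a point of $\operatorname{span}(e_1,\dots,e_{t-1})$, all pieces with index at least $t$ take the same value. Some subgradient there therefore lies in $\operatorname{span}(e_1,\dots,e_t)$. By induction, the output $w$ can be confined to $\operatorname{span}(e_1,\dots,e_n)$, where

$$F(w)\ge\tfrac12\|w\|^2-\langle x_{n+1},w\rangle\ge-\tfrac12(\nu_1-\nu_{n+1}).$$

At $x_{n+2}$ every piece equals $-\nu_1$, so $F(x_{n+2})=-\frac12(\nu_1+\nu_{n+2})$. The excess risk is thus at least $\frac12(\nu_{n+1}+\nu_{n+2})=(1-o(1))/n$. Letting $\nu_1\to0$ shows that the leading constant is at least $1$.
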